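# A QUASIANALYTICITY THRESHOLD FOR A DAI-YUAN TYPE CONJUGATE GRADIENT METHOD WITH MANY OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the sufficient descent Dai-Yuan type conjugate gradient method of Peng, Tan and Yao depends on the number $m$ of objectives. The dimension $n$ is fixed, the iterates stay in a fixed ball, and the objectives obey common bounds in a derivation closed Denjoy-Carleman class. If the class is quasianalytic, for example real analytic, then the number of iterations with Wolfe steps needed to reach a given accuracy has a bound independent of $m$. The method then converges even for infinitely many objectives. If the class is not quasianalytic, $n\ge3$ and the Armijo constant is at most $1/2$, then for suitable bounds and accuracy the worst-case number of iterations is $\exp(\Theta(m))$. In this case the method can fail for infinitely many objectives, even with exact line searches.

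*2020 Mathematics Subject Classification.* 90C29, 90C30, 26E10.

*Key words and phrases.* Multiobjective optimization, conjugate gradient method, Wolfe line search, iteration complexity, quasianalytic class.

## 1. Introduction

Consider the multiobjective optimization problem (in short, MOP)
$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^\top .\tag{1.1}$$
The conjugate gradient methods (in short, CGMs) of Lucambio Pérez and Prudente [8] solve (1.1) by the iteration $x_{k+1}=x_k+\alpha_kd_k$, where
$$d_0=v(x_0),\qquad d_k=v(x_k)+\beta_kd_{k-1}\quad(k\ge1),\tag{1.2}$$
and $v$ is the steepest descent direction of Fliege and Svaiter [4]. Building on the scalar methods of Dai and Yuan [3] (in short, DY) and of Jiang and Jian [7], Peng, Tan and Yao [10] proposed the parameter
$$\beta_k^{NMDY}=\frac{-\mathcal Q(x_k,v(x_k))}{\max\{\mathcal Q(x_k,d_{k-1})-\mathcal Q(x_{k-1},d_{k-1}),\ \mu|\mathcal Q(x_k,d_{k-1})|\}},\qquad\mu>1,\tag{1.3}$$
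where $\mathcal Q$ is defined in Section 2. They showed that it gives sufficient descent for arbitrary steps, and stated that $\liminf\|v(x_k)\|=0$ under the Wolfe conditions.

No estimate in [10] uses the size of $m$. One of its test problems, MGH16, has four variables and one hundred objectives sampled from a one-parameter family. This suggests that the method should tolerate any number of objectives, as steepest descent does [5]. However, the proof of [10, Theorem 4.4] ends by summing $\vartheta^{-2}$, where $|\vartheta|$ grows linearly in $k$. This series converges, so the intended contradiction does not follow.

For finite $m$, bounded level sets and a Lipschitz Jacobian, the conclusion is nevertheless true. It follows from a recent theorem of Lucambio Pérez and Prudente [9, Theorem 4.3], which also settles the convergence of the pure DY method under the strong Wolfe conditions. Their argument needs the summability of $\|F(x_k)-F(x_{k+1})\|$, and it obtains this from the finite dimension of the value space. In quantitative form it gives a bound exponential in $m$ (Remark 4.3). This leaves two questions, which to our knowledge have not been asked.

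(i) In a fixed dimension, does the number of iterations stay bounded when more and more objectives of the same regularity are added?

(ii) Does the method converge for an infinite family of objectives?

We show that for $n\ge3$ and Armijo constant $\rho\le1/2$, both questions are decided by the Denjoy-Carleman criterion. Suppose that the iterates stay in a fixed ball and that the derivatives of order $p$ of all objectives are bounded by $B^{p+1}p!M_p$ for a weight sequence $M$. Then both answers are positive if and only if
$$\sum_{p\ge1}\frac{M_{p-1}}{pM_p}=\infty .\tag{1.4}$$
When (1.4) fails, the worst case is exponential in $m$ for suitable bounds and accuracy. Thus uniform analyticity is enough, while uniform $C^\infty$ or Gevrey bounds are not. The positive part holds for every $n$ and every choice of Wolfe constants. It rests on resolution of singularities [1] and a compactness argument, and it does not give an explicit bound.

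Section 2 collects notation and known facts. Section 3 states the method for an arbitrary family of objectives. Section 4 proves the positive results, and Section 5 constructs the worst-case examples. Section 6 concludes.

## 2. Preliminaries

Fix $R>0$, and let $K=\{x\in\mathbb R^n:\|x\|\le R\}$ and $\Omega=\{x\in\mathbb R^n:\|x\|<2R\}$. Let $\mathcal F$ be a nonempty family of $C^1$ functions on $\Omega$ with uniformly bounded gradients. Problem (1.1) corresponds to $\mathcal F=\{F_1,\dots,F_m\}$. Put
$$\mathcal Q(x,d)=\sup_{f\in\mathcal F}\langle\nabla f(x),d\rangle,\qquad v(x)=\arg\min_d\Big\{\mathcal Q(x,d)+\tfrac12\|d\|^2\Big\}.$$
The function $\mathcal Q(x,\cdot)$ is the support function of the closed convex hull of $\{\nabla f(x):f\in\mathcal F\}$. Hence $-v(x)$ is the element of least norm in this hull, and $\mathcal Q(x,v(x))=-\|v(x)\|^2$. The point $x$ is Pareto critical if $v(x)=0$.

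**Proposition 2.1.** *Suppose that $\langle\nabla f(x),W\rangle\le-1$ for all $f\in\mathcal F$, and that $-W$ is a nonnegative combination of finitely many gradients for which equality holds. Then $v(x)=W/\|W\|^2$.*

*Proof.* Taking the inner product with $W$ shows that the coefficients sum to $\|W\|^2$. Hence $-W/\|W\|^2$ lies in the hull. Every $g$ in the hull satisfies $\langle g,W\rangle\le-1$, and so $\|g\|\ge1/\|W\|$. □

**Definition 2.2.** A *weight sequence* is a positive sequence $M=(M_p)_{p\ge0}$ such that $1=M_0\le M_1$, the ratios $M_{p+1}/M_p$ are nondecreasing, and $\sup_{p\ge1}(M_{p+1}/M_p)^{1/p}<\infty$. It is *quasianalytic* if (1.4) holds. We write $\mathcal C_M(R,B)$ for the set of $f\in C^\infty(\Omega)$ with
$$|\partial^If(x)|\le B^{|I|+1}|I|!\,M_{|I|}\quad\text{for all }x\in\Omega\text{ and all multi-indices }I.\tag{2.1}$$
A function is *of class $C^M$* if it obeys such a bound on each compact subset of its domain.

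The sequence $M_p=1$ gives the real analytic functions. The sequence $M_p=(\log(p+e))^{\delta p}$, $\delta>0$, is quasianalytic exactly when $\delta\le1$. The Gevrey sequences $M_p=(p!)^\delta$, $\delta>0$, are not quasianalytic.

The class $C^M$ contains the analytic functions. It is closed under products, derivatives and composition, and the resulting bounds depend only on the bounds of the ingredients [1, Section 4]. If $M$ is not quasianalytic, there is a nondecreasing $\chi$ of class $C^M$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$; see [6, Section 1.3]. For the quasianalytic case we need the following theorem of Bierstone and Milman.

**Proposition 2.3** ([1, Theorem 5.9]). *Let $M$ be quasianalytic, let $H\not\equiv0$ be of class $C^M$ on a connected open set $U$, and let $Z\subset U$ be compact. Then there are a neighbourhood $V$ of $Z$ and a composite $\pi:V'\to V$ of finitely many blowings-up with smooth centres such that, in suitable local coordinates at each point of $V'$, $H\circ\pi$ is a monomial times a nonvanishing smooth function. In particular, $\pi$ is smooth, proper and surjective.*

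## 3. The NMDY method for a family of objectives

We write $v_k=v(x_k)$, $q_k=-\mathcal Q(x_k,d_k)$ and $c=1-1/\mu$.

**Algorithm 1 (NMDY).**

*Step 0.* Choose $0<\rho<\sigma<1$, $\mu>1$ and $x_0$. Set $k=0$.

*Step 1.* Compute $v_k$, and stop if $v_k=0$.

*Step 2.* Compute $d_k$ from (1.2) and (1.3).

*Step 3.* Choose $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies the Wolfe conditions
$$f(x_{k+1})\le f(x_k)-\rho\alpha_kq_k\quad\text{for all }f\in\mathcal F,\tag{3.1}$$
$$\mathcal Q(x_{k+1},d_k)\ge-\sigma q_k.\tag{3.2}$$

*Step 4.* Increase $k$ by one and return to Step 1.

The next lemma is [10, Lemmas 3.2 and 3.3]. We include a proof to show that $\mathcal F$ may be infinite.

**Lemma 3.1.** *We have $q_k\ge c\|v_k\|^2$ for $k\ge0$, and $0<\beta_k\le q_k/q_{k-1}$ for $k\ge1$.*

*Proof.* Clearly $q_0=\|v_0\|^2$. Suppose that $q_{k-1}>0$, and put $p=\mathcal Q(x_k,d_{k-1})$ and $\Delta=\max\{p+q_{k-1},\mu|p|\}$. Then $\Delta>0$ and $\beta_k=\|v_k\|^2/\Delta$. By sublinearity,
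$$q_k\ge\|v_k\|^2-\beta_kp=\beta_k(\Delta-p).$$
The assertions follow from $\Delta-p\ge c\Delta$ and $\Delta-p\ge q_{k-1}$. □

## 4. Convergence analysis

We use the following conditions.

**Condition A1.** All iterates lie in $K$.

**Condition A2.** $\mathcal F\subset\mathcal C_M(R,B)$.

By (3.1), Condition A1 holds whenever the level set $\mathcal L(x_0)=\{x:f(x)\le f(x_0)\ \forall f\in\mathcal F\}$ is contained in $K$. We fix $L=L(n,M,B)$ that bounds both the norms and the Lipschitz constants of the gradients of all members of $\mathcal C_M(R,B)$.

An *$\varepsilon$-run of length $N\le\infty$* consists of the iterations $0\le k<N$ of Algorithm 1, subject to Condition A1 and to $\|v_k\|\ge\varepsilon$ for all $k<N$. Let $N(m)$ be the supremum of the lengths of $\varepsilon$-runs over all families with at most $m$ members that satisfy Condition A2. It also depends on $n,M,R,B,\varepsilon,\rho,\sigma$ and $\mu$.

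The first two lemmas are a quantitative variant of [9, Lemma 4.2 and Theorem 4.3], and the idea is due to that paper.

**Lemma 4.1.** *Under Conditions A1 and A2, every $f\in\mathcal F$ satisfies*
$$f(x_k)-f(x_{k+1})\ge\omega\,\frac{q_k\,|\langle\nabla f(x_k),d_k\rangle|}{\|d_k\|^2},\qquad\omega=\frac{\min\{\rho,(1-\sigma)/2\}}{L}.$$

*Proof.* By (3.2),
$$(1-\sigma)q_k\le\mathcal Q(x_{k+1},d_k)-\mathcal Q(x_k,d_k)\le L\alpha_k\|d_k\|^2.\tag{4.1}$$
Let $p=-\langle\nabla f(x_k),d_k\rangle>0$. If $L\alpha_k\|d_k\|^2\ge p$, the assertion follows from (3.1). Otherwise
$$f(x_k)-f(x_{k+1})\ge\alpha_kp-\tfrac L2\alpha_k^2\|d_k\|^2\ge\tfrac12\alpha_kp,$$
and it follows from (4.1). □

**Lemma 4.2.** *Assume Condition A2. Suppose that there are $f_1,\dots,f_r\in\mathcal F$ and $\Gamma>0$ such that*
$$|\langle\nabla f(x),d\rangle|\le\Gamma\sum_{j=1}^r|\langle\nabla f_j(x),d\rangle|\qquad(f\in\mathcal F,\ x\in K,\ d\in\mathbb R^n).\tag{4.2}$$
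*Put $C_0=2B\Gamma r/\omega$. Then every $\varepsilon$-run has length*
$$N\le\frac{2C_0}{c^2\varepsilon^2}\exp\Big(\frac{6C_0}{c\varepsilon^2}\Big).$$

*Proof.* It suffices to treat finite runs. Put
$$P_k=\sup_{f\in\mathcal F}|\langle\nabla f(x_k),d_k\rangle|,\qquad w_k=\frac{q_kP_k}{\|d_k\|^2},\qquad T_k=\frac{\|d_k\|^2}{q_k^2}.$$
By Lemma 4.1, (4.2) and $|f_j|\le B$, we have $\sum_{k<N}w_k\le C_0$. From (1.2),
$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2\langle v_k,d_k\rangle-\|v_k\|^2,$$
and $\langle v_k,d_k\rangle\le P_k$. Lemma 3.1 therefore gives
$$T_k\le T_{k-1}+\frac{2P_k}{q_k^2}\le T_{k-1}+\frac{2w_kT_k}{c\varepsilon^2}.$$
The triangle inequality in (1.2) gives $\sqrt{T_k}\le\sqrt{T_{k-1}}+1/(c\varepsilon)$. Hence $U_k=1+c^2\varepsilon^2T_k$ satisfies $U_0\le2$, $U_k\le3U_{k-1}$ and
$$U_k\le U_{k-1}+\frac{2w_kU_k}{c\varepsilon^2}\le\Big(1+\frac{6w_k}{c\varepsilon^2}\Big)U_{k-1}.$$
Thus $U_k\le2\exp(6C_0/(c\varepsilon^2))$. Finally $1/T_k\le w_k$, because $q_k\le P_k$. So $N\le C_0\max_kT_k$, which proves the bound. □

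**Remark 4.3.** For a family with $m$ members, (4.2) holds with $r=m$ and $\Gamma=1$. Hence $N(m)\le e^{c_2m}$ for every weight sequence, with $c_2$ independent of $m$.

By the Arzelà-Ascoli theorem, $\mathcal C_M(R,B)$ is compact in the norm $\sup_\Omega(|f|+\|\nabla f\|)$. We use this norm in the next two lemmas. The first says that, in a quasianalytic class, finitely many objectives control the slopes of all the others. It is close in spirit to the principalization of ideals with infinitely many generators in [2, Theorem 3.1].

**Lemma 4.4.** *If $M$ is quasianalytic, then every family satisfying Condition A2 has property (4.2).*

*Proof.* Choose a sequence $f_1,f_2,\dots$ that is dense in $\mathcal F$. On $U=\Omega\times\{d:\|d\|<2\}$ define
$$g_j(x,d)=\langle\nabla f_j(x),d\rangle,\qquad H=\sum_{j\ge1}2^{-j}g_j^2.$$
The functions $g_j^2$ obey a common bound of the form (2.1), so $H$ is of class $C^M$. If $H\equiv0$, all gradients vanish and there is nothing to prove. Otherwise, apply Proposition 2.3 with $Z=K\times\{d:\|d\|\le1\}$.

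Each point of the compact set $\pi^{-1}(Z)$ is the centre of a closed coordinate cube on which $H\circ\pi$ is a monomial in the coordinates $u$ times a nonvanishing function. Since $H\ge0$, the exponents are even. So $\sqrt{H\circ\pi}$ lies between two positive multiples of $|u^I|$ for some multi-index $I$.

Since $|g_j|\le2^{j/2}\sqrt H$, the function $g_j\circ\pi$ vanishes to order at least $I_i$ along each hyperplane $u_i=0$. Taylor's formula, applied in one variable after another, gives
$$|g_j\circ\pi(u)|\le|u^I|\,\sup|\partial^I(g_j\circ\pi)|$$
on the cube. By Condition A2 and the chain rule, this supremum is bounded independently of $j$. Finitely many cubes cover $\pi^{-1}(Z)$, so there is $\Gamma$ such that
$$|g_j|\le\Gamma\sqrt H\quad\text{on }Z\text{ for all }j.\tag{4.3}$$

Choose $r$ with $2^{-r}\Gamma^2\le1/2$. By (4.3), the terms of $H$ with $j>r$ sum to at most $H/2$ on $Z$. Hence $H\le\sum_{j\le r}g_j^2$ there. Inserting this in (4.3) proves (4.2) for every $f_j$ and $\|d\|\le1$. Density and homogeneity complete the proof. □

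The constants in Lemma 4.4 depend on the family. The next lemma removes this dependence from the iteration count.

**Lemma 4.5.** *Let $M$ be any weight sequence. Suppose that families $\mathcal F^i\subset\mathcal C_M(R,B)$ have $\varepsilon$-runs whose lengths tend to infinity. Then, along a subsequence, their closures converge in the Hausdorff metric to a compact family $\mathcal F\subset\mathcal C_M(R,B)$, and the runs converge termwise to an infinite $\varepsilon$-run for $\mathcal F$.*

*Proof.* The nonempty closed subsets of a compact metric space form a compact space in the Hausdorff metric. So we may assume that $\overline{\mathcal F^i}\to\mathcal F$. If $x^i\to x$ in $K$, the corresponding closed convex hulls of gradients converge as well. Therefore $v^i(x^i)\to v(x)$, and $\mathcal Q^i(x^i,d^i)\to\mathcal Q(x,d)$ whenever $d^i\to d$.

In any $\varepsilon$-run, (3.2) and Lemma 3.1 show that the denominator in (1.3) is at least $(1-\sigma)c\varepsilon^2$. Also $\|v_k\|\le L$. Hence, for each fixed $k$, the directions $d_k^i$ are bounded. They are bounded away from zero, because $\|d_k^i\|\ge q_k^i/L\ge c\varepsilon^2/L$. By (4.1) and $\alpha_k^i\|d_k^i\|\le2R$, the steps $\alpha_k^i$ lie in a compact subset of $(0,\infty)$.

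A diagonal subsequence makes $(x_k^i,d_k^i,\alpha_k^i)$ converge for every $k$. The relations (1.2), (1.3), (3.2) and $\|v_k\|\ge\varepsilon$ pass to the limit. So does (3.1), since each $f\in\mathcal F$ is a limit of members of $\mathcal F^i$. □

**Theorem 4.6.** *Let $M$ be quasianalytic, and let $n\ge1$, $R,B>0$, $\mu>1$ and $0<\rho<\sigma<1$.*

(i) *For every $\varepsilon>0$ there is $N^*<\infty$ such that every $\varepsilon$-run, for every finite or infinite family satisfying Condition A2, has length at most $N^*$. In particular, $\sup_mN(m)<\infty$.*

(ii) *Under Conditions A1 and A2, Algorithm 1 either stops at a Pareto critical point or satisfies $\liminf_{k\to\infty}\|v(x_k)\|=0$.*

*Proof.* By Lemmas 4.2 and 4.4, no family satisfying Condition A2 has an infinite $\varepsilon$-run. Lemma 4.5 then gives (i). If the algorithm does not stop and $\liminf\|v_k\|>0$, then $\inf_k\|v_k\|>0$. This is an infinite $\varepsilon$-run for some $\varepsilon>0$, which proves (ii). □

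**Remark 4.7.** Let $\phi(x,t)$ be real analytic near $\overline\Omega\times T$, where $T$ is compact. Cauchy's estimates show that $\{\phi(\cdot,t):t\in T\}$ satisfies Condition A2 with $M_p=1$ and some $B$. So one iteration bound serves for the whole family and for all of its finite samples. The family need not span a finite-dimensional space.

## 5. Worst-case examples

In this section $M$ is not quasianalytic. We construct runs that wind down a paraboloid in $\mathbb R^3$. One objective decreases slowly and determines the exact steps. The others take turns in tilting $v$ forward, and this makes $\|d_k\|$ grow. Without the tilt, the motion is of the small-step type that Powell [11] observed for the Fletcher-Reeves method.

The first lemma supplies the tilt. It combines Fejér kernels with the classical construction of flat functions by infinite convolution (compare [6, Section 1.3]). Subscripts $s$ and $\theta$ denote partial derivatives.

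**Lemma 5.1.** *There are constants $S\ge2$, $\Lambda\ge1$ and $B_1$, depending only on $M$, with the following property, where $Y=3(S+3)$. For every integer $\ell\ge1$ there are a positive integer $r\le2\Lambda\ell$ and smooth functions $\eta(s)$ on $\mathbb R$ and $h(s,\theta)$ on $\mathbb R^2$, with $h$ being $2\pi$-periodic in $\theta$, such that:*

(i) *all derivatives of order $p\ge0$ of $\eta$ and $h$ are bounded by $B_1^{p+1}p!M_p$;*

(ii) *$\eta'\ge0$, $\eta\le8/7$, $\eta(s)=8^{-\ell}$ for $s\le0$, and $\eta(s)\ge1/2$ for $s\ge S$;*

(iii) *$h_\theta(s,\theta)\le\eta(s)$ everywhere;*

(iv) *if $|\theta|\le1/r$, then $-h_\theta(s,\theta)>0$ and $-h_\theta(s,\theta)\ge4Y^2\eta'(s)$.*

*Proof.* We first regularize the weights. The numbers $a_p=pM_p/M_{p-1}\ge1$ are nondecreasing, and $\sum1/a_p<\infty$. Put
$$\nu_p=\min_{1\le i\le p}a_i(p/i)^2.$$
Then $\nu_p\ge1$ is nondecreasing and $\nu_p/p^2$ is nonincreasing. Moreover $1/\nu_p\le2p^{-2}\sum_{i\le p}i/a_i$, so $\sum1/\nu_p\le4\sum1/a_i<\infty$. For $p\ge1$ and $j\ge0$,
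$$\nu_{p+j}^{\,p}\le(1+j/p)^{2p}\nu_p^{\,p}\le e^{2j}\prod_{i=1}^pa_i(p/i)^2\le e^{2j+2p}\,p!\,M_p.\tag{5.1}$$
Set $S=2+2\sum1/\nu_p$ and $\Lambda=128Y^2$.

Given $\ell$, let $\lambda_j=\min\{\nu_j,\ell\}$ for $1\le j\le\ell$, and $\lambda_j=\nu_j$ for $j>\ell$. This sequence is nondecreasing, and $\sum1/\lambda_j\le S/2$. Let $X_j$ be independent exponential random variables with means $1/\lambda_j$, and put
$$G_j(s)=\mathbb P(X_j+X_{j+1}+\cdots\le s).$$
Then $G_j=0$ on $(-\infty,0]$ and $0\le G_j\le G_{j+1}\le1$. Markov's inequality gives $G_1(S)\ge1/2$. Conditioning on $X_j$ gives
$$G_j(s)=\lambda_j\int_{-\infty}^se^{-\lambda_j(s-t)}G_{j+1}(t)\,dt .$$
Hence all $G_j$ are smooth and $G_j'=\lambda_j(G_{j+1}-G_j)$. By induction on $p$,
$$|G_j^{(p)}|\le2^p\lambda_j\cdots\lambda_{j+p-1}\le(2\nu_{j+p-1})^p\qquad(p\ge1).\tag{5.2}$$

Define $\delta_j=8^{1-j}G_j$ for $1\le j\le\ell$, $\delta_{\ell+1}=8^{-\ell}$, and $\eta=\sum_{j=1}^{\ell+1}\delta_j$. Then (ii) holds, and
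$$0\le\delta_j'\le8\lambda_j\delta_{j+1}\qquad(1\le j\le\ell).\tag{5.3}$$

For an integer $i\ge1$ let $\Phi_i(\theta)=\sum_{|l|<i}(1-|l|/i)\cos l\theta\ge0$ be the Fejér kernel, and let $\psi_i(\theta)=\int_0^\theta(1-\Phi_i)$. Then $\psi_i$ is $2\pi$-periodic and $|\psi_i^{(p)}|\le2\pi i^p$ for all $p\ge0$. Also $\Phi_i(\theta)\ge i/2$ for $|\theta|\le1/i$. Put $r_j=\lceil\Lambda\lambda_j\rceil\le2\Lambda\lambda_j$, $r=r_\ell$, and
$$h(s,\theta)=\sum_{j=1}^\ell\delta_{j+1}(s)\,\psi_{r_j}(\theta).$$
Property (iii) follows from $\psi_i'\le1$. If $|\theta|\le1/r$, then $r_j\ge4$ and (5.3) give
$$-h_\theta\ge\frac14\sum_{j=1}^\ell r_j\delta_{j+1}\ge\frac\Lambda{32}\,\eta'=4Y^2\eta'.$$
The sum is positive because $\delta_{\ell+1}>0$. This proves (iv).

By (5.2) and (5.1), a derivative of order $p\ge1$ of the $j$-th term of $h$ is at most
$$2\pi\,8^{-j}(2\Lambda\nu_{j+p})^p\le2\pi(e^2/8)^j(2\Lambda e^2)^p\,p!\,M_p.$$
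The same bound holds for $\delta_{j+1}^{(p)}$, $j\ge0$. Since $e^2<8$, summation over $j$ gives (i). The case $p=0$ is immediate. □

Write $x=(y,s)\in\mathbb R^2\times\mathbb R$ and $y^\perp=(-y_2,y_1)$. Let $\theta$ be the polar angle of $y$, so that $\nabla\theta=(y^\perp/\|y\|^2,0)$. Put
$$z=\tfrac12\|y\|^2,\qquad\xi=z-\tfrac32(s+2),$$
$$\mathcal A=\{x:3\le\|y\|^2\le Y,\ -1\le s\le S+1\},\qquad\Sigma=\{x:\xi=0,\ -1\le s\le S+1\}\subset\mathcal A.$$
For $0<\gamma\le1$ define the vector field
$$W(x)=\Big(-\frac y{\|y\|^2}+\gamma\eta'(s)\,y^\perp,\ 0\Big).$$
Below, the constants in $O(\cdot)$ and the threshold for "$\gamma$ small" depend only on $M$. In particular, they do not depend on $\ell$.

**Lemma 5.2.** *For small $\gamma$ and every $\ell\ge1$, there are an integer $N\ge64^\ell$, points $x_k=(y_k,s_k)\in\Sigma$ and vectors $D_k=(E_k,-1)$, $0\le k\le N$, with the following properties. Put $t_k=\|E_k\|^{-2}$ and $J_k=\langle y_k^\perp,E_k\rangle$. Then*
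$$x_{k+1}=x_k+t_kD_k,\qquad D_{k+1}=D_k+W(x_{k+1}),\qquad\langle y_k,E_k\rangle=-2,\tag{5.4}$$
$$0<J_k\le J_{k+1},\qquad|\gamma\eta(s_k)J_k-1|\le\tfrac12.\tag{5.5}$$
*Moreover, $t_k\le1$ for $k<N$, and $t_0\ge\gamma^2/4$.*

*Proof.* We construct the sequence backwards, using the indices $0,-1,-2,\dots$, and shift the indices at the end. Take $x_0\in\Sigma$ with $s_0=-1$. Choose $E_0$ with $\langle y_0,E_0\rangle=-2$ and $J_0=8^\ell/\gamma$. As long as $s_k\le S$, put
$$D_{k-1}=D_k-W(x_k),\qquad x_{k-1}=x_k-t_{k-1}D_{k-1}.$$
Then $\langle y_k,E_{k-1}\rangle=-1$. It follows that $\langle y_{k-1},E_{k-1}\rangle=-2$, $\|y_{k-1}\|^2=\|y_k\|^2+3t_{k-1}$ and $s_{k-1}=s_k+t_{k-1}$. Thus $\xi(x_{k-1})=0$. We also have
$$J_{k-1}=J_k-\gamma\eta'(s_k)\|y_k\|^2,\qquad t_{k-1}=\frac{\|y_k\|^2}{1+J_{k-1}^2}=\frac{\|y_{k-1}\|^2}{4+J_{k-1}^2}.\tag{5.6}$$

The second inequality in (5.5) holds at the index $0$. Suppose that it holds at $k,\dots,0$ and that $s_k\le S$. Then $J_k\ge7/(16\gamma)$, and (5.6) gives
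$$\frac1{4\gamma}\le J_{k-1}\le J_k\le\dots\le J_0$$
for small $\gamma$. For $k\le l\le0$ we obtain $J_l-J_{l-1}=O(\gamma)$, $t_{l-1}=O(\gamma/J_{l-1})$ and $t_{l-1}\le1$. In particular, $x_{k-1}\in\Sigma$. By (5.6) and Taylor's formula,
$$\begin{aligned}\frac1{J_{l-1}}-\frac1{J_l}&=\gamma\eta'(s_l)\,t_{l-1}\,\frac{1+J_{l-1}^2}{J_{l-1}J_l}=\gamma\eta'(s_l)\,t_{l-1}\Big(1+O\Big(\frac\gamma{J_{l-1}}\Big)\Big)\\&=\gamma\big(\eta(s_{l-1})-\eta(s_l)\big)+O\Big(\frac{\gamma^2t_{l-1}}{J_{k-1}}\Big).\end{aligned}$$
Sum over $k\le l\le0$, using $1/J_0=\gamma\eta(s_0)$ and $\sum t_{l-1}\le S+2$. After multiplication by $J_{k-1}$ this gives
$$1-\gamma\eta(s_{k-1})J_{k-1}=O(\gamma^2).$$
For small $\gamma$ the induction is complete.

Since $t_{k-1}\ge3/(1+J_0^2)$, the construction stops at a point with $S<s\le S+1$. There $\eta\ge1/2$, so $J\le3/\gamma$ and $t\ge3/(4+9\gamma^{-2})\ge\gamma^2/4$. While $s_k\le0$, we have $\eta'(s_k)=0$, and hence $J_{k-1}=J_0$ and $t_{k-1}\le6/J_0^2$. Crossing the interval $[-1,0]$ therefore takes at least $J_0^2/6\ge64^\ell$ steps. Shifting the indices so that the last point constructed is $x_0$ finishes the proof. □

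**Theorem 5.3.** *Let $M$ be not quasianalytic and let $n\ge3$. There are positive constants $R,B,\varepsilon,c_1,m_0$, depending only on $M$ and $n$, such that the following holds for all $\mu>1$, $0<\rho\le1/2$ and $\rho<\sigma<1$.*

(i) *For every $m\ge m_0$, some family of at most $m$ objectives satisfying Condition A2 has an $\varepsilon$-run of length at least $e^{c_1m}$.*

(ii) *Some infinite family satisfying Condition A2 has an infinite $\varepsilon$-run.*

*In both cases the objectives are smooth on $\mathbb R^n$, $\mathcal L(x_0)\subset K$, and the runs satisfy*
$$\mathcal Q(x_{k+1},d_k)=0,\qquad\mathcal Q(x_k,d_k)=-\|v_k\|^2.\tag{5.7}$$

*Proof.* Let $n=3$ first, and put $R=2Y$. Using $\chi$, fix a function $\zeta$ of class $C^M$ that equals $1$ near $\mathcal A$ and has compact support in $\Omega\cap\{y\ne0\}$. Fix a small $\gamma$. For $\ell\ge1$, take the data of Lemmas 5.1 and 5.2.

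*Step 1: the objectives.* Let $\mathcal F^\ell$ consist of
$$\begin{aligned}f_\pm&=z\pm s,\\ f_\tau&=f_++\gamma\zeta\,\big[h(s,\theta-\tau)+\gamma\,\xi\,\eta'(s)\,h_\theta(s,\theta-\tau)\big],\\ f_*&=f_++\zeta\,\chi\big((s-s_1)/t_0\big)\,\langle g,x-x_0\rangle .\end{aligned}$$
Here $\tau$ runs over $4r$ equally spaced angles, and $g=-D_0/\|D_0\|^2-\nabla f_+(x_0)$.

The family has at most $4r+3\le9\Lambda\ell$ members. By Lemma 5.1(i) and $t_0\ge\gamma^2/4$, it satisfies Condition A2 with a constant $B$ independent of $\ell$. The two inequalities $f_\pm(x)\le f_\pm(x_0)$ imply
$$z\le z(x_0)\le Y/2,\qquad|s-s_0|\le Y/2.$$
Hence $\mathcal L(x_0)\subset K$.

On $\Sigma$ we have
$$\nabla f_\tau=\nabla f_++\gamma h_s\nabla s+\gamma h_\theta\nabla\theta+\gamma^2\eta'h_\theta\nabla\xi,\tag{5.8}$$
where $h$ is evaluated at $(s,\theta-\tau)$. Also $\nabla f_*(x_0)=-D_0/\|D_0\|^2$, and $\nabla f_*=\nabla f_+$ wherever $s\le s_1$.

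*Step 2: the slopes along each segment.* We claim that
$$\mathcal Q(x_k+tD_k,D_k)=-1+t/t_k\qquad(0\le t\le t_k,\ 0\le k<N).\tag{5.9}$$
By (5.4), the derivative of $z$ along this segment is $-2+t/t_k<0$, and that of $s$ is $-1$. So the segment lies in $\mathcal A$. The derivative of $f_-$ is $-1+t/t_k$, and that of $f_+$ is $-3+t/t_k$.

For $k\ge1$, $f_*$ agrees with $f_+$ on the segment. For $k=0$ we have $\langle g,D_0\rangle=2$. Then $f_*-f_+=2t\chi(1-t/t_0)$, whose derivative is at most $2$.

It remains to treat $f_\tau$. Its second derivative along the segment is $\|E_k\|^2+O(\gamma)\|D_k\|^2$. This is nonnegative for small $\gamma$, since $\|E_k\|\ge1$. At the endpoint $x_{k+1}$ we have
$$\langle\nabla\xi,D_k\rangle=\tfrac12,\qquad\langle\nabla\theta,D_k\rangle=J_k/\|y_{k+1}\|^2.$$
By (5.8), Lemma 5.1(iii) and (5.5),
$$\langle\nabla f_\tau(x_{k+1}),D_k\rangle\le-2+\tfrac13\gamma\eta(s_{k+1})J_{k+1}+O(\gamma)\le-\tfrac32+O(\gamma)\le-1.$$
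So the derivative of $f_\tau$ is at most $-1$ on the whole segment. This proves (5.9).

*Step 3: the steepest descent directions.* Put $W_0=D_0$, and $W_k=W(x_k)$ for $k\ge1$. We claim that
$$v(x_k)=W_k/\|W_k\|^2.\tag{5.10}$$
For $k=0$, this follows from (5.9), the formula for $\nabla f_*(x_0)$ and Proposition 2.1.

Let $k\ge1$. The derivatives of $z,\xi,s,\theta$ in the direction $W$ are $-1,-1,0,\gamma\eta'$, respectively. By (5.8), $\langle\nabla f(x_k),W_k\rangle=-1$ for every $f\in\mathcal F^\ell$.

Choose $\tau$ within $1/r$ of the polar angle of $y_k$, modulo $2\pi$. By (5.8),
$$\nabla f_\tau(x_k)=A_1\nabla z+A_2\nabla s+\gamma h_\theta\nabla\theta,$$
with $|A_1|,|A_2|\le2$ for small $\gamma$. Lemma 5.1(iv) shows that $\kappa=\eta'\|y_k\|^4/(-h_\theta)$ lies in $[0,1/4]$. Hence $\kappa_\pm=(1-\kappa A_1\mp\kappa A_2)/2$ are nonnegative, and
$$\kappa\nabla f_\tau+\kappa_+\nabla f_++\kappa_-\nabla f_-=\nabla z-\gamma\eta'\|y_k\|^4\nabla\theta=-\|y_k\|^2W_k .$$
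Proposition 2.1 now gives (5.10).

For small $\gamma$ we have $\|W_k\|\le1$ when $k\ge1$. Also $\|W_0\|^2=1+1/t_0\le9/\gamma^2$. Therefore $\|v_k\|\ge\varepsilon:=\gamma/3$ for all $k$.

*Step 4: the run.* Put $d_k=\|v_k\|^2D_k$ and $\alpha_k=t_k/\|v_k\|^2$. Then $x_{k+1}=x_k+\alpha_kd_k$, and $d_0=v_0$ by (5.10). Equation (5.9) gives (5.7), and hence (3.2). Integrating (5.9) gives, for every $f\in\mathcal F^\ell$,
$$f(x_{k+1})\le f(x_k)-t_k/2=f(x_k)-\alpha_kq_k/2,$$
which implies (3.1).

By (5.7), $\beta_k^{NMDY}=\|v_k\|^2/\|v_{k-1}\|^2$ for every $\mu$. By (5.10) and (5.4),
$$v_k+\beta_k^{NMDY}d_{k-1}=\|v_k\|^2(W_k+D_{k-1})=d_k.$$
We have thus obtained an $\varepsilon$-run of length $N\ge64^\ell$. Taking $m_0=9\Lambda$ and $\ell=\lfloor m/(9\Lambda)\rfloor$ proves (i).

*Step 5: the infinite family.* Apply Lemma 4.5 to the families $\mathcal F^\ell$. The limit family has an infinite $\varepsilon$-run that satisfies (5.7). By Remark 4.3, this family is infinite. It contains $f_\pm$, so $\mathcal L(x_0)\subset K$ as in Step 1. Each member other than $f_-$ agrees with $f_+$ outside the support of $\zeta$, and so extends smoothly to $\mathbb R^3$. This proves (ii).

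For $n>3$, add $\frac12\|x'\|^2$ to every objective, where $x'\in\mathbb R^{n-3}$ is the new variable, and start at $x'=0$. The runs are unchanged. The same $R$ works, and $B$ only needs to be enlarged. □

Combining Remark 4.3 with Theorems 4.6 and 5.3, we obtain the answer to both questions of the introduction.

**Corollary 5.4.** *Let $n\ge3$, $\mu>1$, $0<\rho\le1/2$ and $\rho<\sigma<1$. For a weight sequence $M$, the following are equivalent.*

(a) *$M$ is quasianalytic.*

(b) *For all $R,B$, every infinite sequence generated by Algorithm 1 under Conditions A1 and A2 satisfies $\liminf\|v(x_k)\|=0$.*

(c) *For all $R,B,\varepsilon$, the worst-case iteration count $N(m)$ is bounded in $m$.*

(d) *For all $R,B,\varepsilon$, we have $N(m)\le e^{o(m)}$ as $m\to\infty$.*

*If these statements fail, then for suitable $R,B,\varepsilon$ there are $c_1,c_2>0$ such that $e^{c_1m}\le N(m)\le e^{c_2m}$ for all large $m$.*

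**Remark 5.5.** (i) By (5.7), the steps in Theorem 5.3 are exact and satisfy the strong Wolfe conditions. On these runs, the NMDY, DY, Fletcher-Reeves and conjugate descent parameters coincide. So Theorem 5.3 applies to all four methods.

(ii) For the pure DY parameter under the strong Wolfe conditions, the proof of Lemma 3.1 works with $\Delta=p+q_{k-1}$ and $c=1/(1+\sigma)$. Section 4 then applies without change. Hence Corollary 5.4 also holds for that method.

(iii) Sufficient descent, the bound $\beta_k\le q_k/q_{k-1}$ and the Zoutendijk condition $\sum q_k^2/\|d_k\|^2<\infty$ all hold for the run in Theorem 5.3(ii), by Lemmas 3.1 and 4.1. These are the estimates on which [10] relies. They cannot by themselves imply convergence.

## 6. Conclusions

We have determined when the NMDY method is insensitive to the number of objectives, for iterates in a fixed ball and objectives with common Denjoy-Carleman bounds. In a quasianalytic class, the iteration count is bounded independently of $m$ in every fixed dimension, and convergence extends to infinite families. In every other class, for $n\ge3$ and $\rho\le1/2$, the count can grow exponentially in $m$ and convergence can fail for infinite families. No intermediate growth of the worst case characterizes any class.

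Three problems remain open. The bound in Theorem 4.6 is not explicit, and its dependence on $\varepsilon$ is unknown even for analytic objectives. Our examples need three variables, so the necessity of quasianalyticity in the plane is undecided. Finally, the examples are not convex, and we do not know whether convexity changes the threshold.
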